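# The Complexity of Locally Optimal Parallel Portfolios of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parallel portfolio runs several algorithms on one processor, each with a fixed share of the time, until one of them solves the instance. Petrik and Zilberstein proposed to learn the shares with the Classification-Maximization Algorithm (CMA), which settles for a local optimum of the mean solution time. We determine how closely this goal can be approached efficiently, up to the value of a constant. Call an assignment of training instances to algorithms *$\gamma$-stable* if, under the best shares for that assignment, no instance is solved more than $\gamma$ times faster by another algorithm. The fixed points of CMA are the case $\gamma=1$. Runtimes are given in binary and may be infinite.

We show that a $(2+\epsilon)$-stable assignment can be found in polynomial time, without worsening a given starting assignment. We also show that for an absolute constant $\gamma_0>1$, finding a $\gamma_0$-stable assignment is PLS-complete, even if at most two algorithms solve each instance. Finding a fixed point therefore remains hard after every runtime is perturbed by a small constant relative error. The hard inputs have runtimes that span an exponential range. When the range is polynomial, CMA itself converges in polynomial time.

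**Keywords:** algorithm portfolios, local search, PLS-completeness, approximation

## 1 Introduction

Solvers for hard decision problems tend to have complementary strengths, and running several of them side by side can be much faster than running any one alone. Petrik and Zilberstein [18] turned the choice of processor shares into a learning problem. Their exact algorithm is exponential in the number of solvers, so their experiments use a local method, CMA. It alternately assigns each training instance to the algorithm that currently finishes it first and recomputes the best shares for that assignment.

The case for such a method rests on the assumption that local optimality is cheap. This paper examines that assumption, including the relaxed setting in which an instance is reassigned only if it gains a factor greater than $\gamma$.

The answer depends on $\gamma$. For every constant $\gamma>2$, a polynomial algorithm finds an assignment in which no instance needs to move. For $\gamma$ sufficiently close to 1, but still constant, the task is complete for PLS, the class of all polynomial local search problems [16]. Hence, unless all of PLS is solvable in polynomial time, no efficient initialization or replacement of CMA reaches even an approximate fixed point in polynomial time on all inputs. The hardness result uses infinite runtimes, which can be removed if the output must be no worse than a given assignment. It also uses an exponential range of finite runtimes, which we show to be necessary.

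In related work, Gomes and Selman [12] study portfolios empirically, and Sayag, Fine and Mansour [20] give exact algorithms that are exponential in the number of solvers. Streeter, Golovin and Smith [23] approximate task-switching schedules, and Bougeret et al. [6] consider indivisible processors. These papers concern global performance. CMA resembles the $k$-means method, which can take exponential time [24], is PSPACE-complete to predict [19], and has polynomial smoothed complexity under additive Gaussian noise [2]. Manthey et al. [17], building on [21], prove PLS-completeness for $k$-means under single-point moves. That is an exact notion of local optimality, and it is more demanding than being a fixed point of the alternating method.

Approximate local optimality has mostly been studied for games. Skopalik and Vöcking [22] prove hardness for congestion games with general latency functions, and Bilò et al. [5] give algorithms for unweighted games with polynomially decreasing costs. Our algorithm follows the two-threshold phase scheme of Caragiannis et al. [7], with simultaneous moves as in Caragiannis and Jiang [8]. It needs a different analysis, because here costs fall with congestion and an instance has no fixed scale.

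The lower bound must overcome two obstacles. First, an instance raises the share of its own algorithm, so CMA leaves many intermediate configurations at rest. Second, a constant tolerance lets an expensive instance ignore everything that happens at much smaller scales. We construct an amplifier that carries a verified solution across exponentially different scales in spite of both effects. It uses probabilistically checkable proofs and repairs them recursively along the way.

Section 2 gives the definitions and the main theorem. Section 3 bounds the running time of CMA in terms of the range of the runtimes. Section 4 presents the polynomial algorithm, and Section 5 proves the hardness result. Three technical constructions are in Appendix A.

## 2 Framework

We use the model of [18] for decision algorithms. There are $m$ training instances and $n$ algorithms. The runtime $\tau_{ij}$ of algorithm $j$ on instance $i$ is a positive rational number, written in binary, or $\infty$. Every instance has at least one finite runtime. The time unit is irrelevant, so we may assume that the finite runtimes lie in $[1,R]$, and we call $R$ the *range*.

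A *schedule* is a nonnegative vector $s$ with $\sum_j s[j]=1$. It solves instance $i$ in time $\min_j \tau_{ij}/s[j]$, where division by zero gives $\infty$. The objective is the mean of these times.

**Definition 2.1.** A *classification* $W$ assigns each instance $i$ to an algorithm $j(i)$ with $\tau_{i\,j(i)}<\infty$. Its *loads*, *raw shares*, *potential* and *instance costs* are
$$
d_j=\sum_{i:\,j(i)=j}\tau_{ij},\qquad r_j=\sqrt{d_j},\qquad \Phi(W)=\sum_j r_j,\qquad T_i=\frac{\tau_{i\,j(i)}}{r_{j(i)}} .
$$

Note that $\sum_i T_i=\Phi$. The best schedule for a fixed classification is $s[j]=r_j/\Phi$, and the assigned algorithms then need mean time $\Phi^2/m$ [18, Theorems 3.4 and 3.5]. One iteration of CMA computes this schedule and moves every instance $i$ to an algorithm $k$ that minimizes $\tau_{ik}/r_k$. We let an instance stay in place if its current algorithm is a minimizer.

**Definition 2.2.** For $\gamma\ge1$, a classification is *$\gamma$-stable* if $T_i\le\gamma\,\tau_{ik}/r_k$ for every instance $i$ and algorithm $k$.

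The 1-stable classifications are exactly the fixed points of CMA. Every schedule $s$ that locally minimizes the mean time, with finite value, yields one. Indeed, assign each instance to its fastest algorithm under $s$. The convex function $\frac1m\sum_j d_j/s[j]$ bounds the mean time from above and touches it at $s$, so $s$ minimizes this function.

**Theorem 2.3.**

(a) *Given a classification $W_0$ and a rational $\epsilon\in(0,1]$, a $(2+\epsilon)$-stable classification $W$ with $\Phi(W)\le\Phi(W_0)$ can be computed deterministically in time polynomial in the input length and $1/\epsilon$.*

(b) *There is a constant $\gamma_0>1$ such that, for every rational $\gamma\in[1,\gamma_0]$, finding a $\gamma$-stable classification is PLS-complete. This holds even if every instance has at most two finite runtimes.*

We will use the following elementary bounds. They hold for $d>0$ and $t\ge0$, with $t\le d$ in the first chain:
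$$
\frac{t}{2\sqrt d}+\frac{t^2}{8d^{3/2}}\le\sqrt d-\sqrt{d-t}\le\frac t{\sqrt d},
\qquad
\sqrt{d+t}-\sqrt d\le\frac t{2\sqrt d}. \tag{1}
$$

## 3 Convergence of the Classification-Maximization Algorithm

We first show that the range is the only source of difficulty. The bound is in the spirit of the one for $k$-means on the line [14].

**Proposition 3.1.** *From any classification, CMA stops within $8\sqrt n\,(mR)^2+2$ iterations.*

*Proof.* Consider an iteration, other than the first, that changes the classification. Let $r^-$, $r$ and $r'$ be the raw shares of the previous, current and next classifications. If $r_j>0$ then $r_j^->0$.

Suppose that instance $i$ moves from $j$ to $k$. Then $\tau_{ij}/r_j^-\le\tau_{ik}/r_k^-$ and $\tau_{ik}/r_k<\tau_{ij}/r_j$, so $r_k/r_k^->r_j/r_j^-$. Among the algorithms that lose an instance, take $j$ with the smallest ratio $r_j/r_j^-$. It gains no instance, so its load falls by at least 1, and $r_j-r_j'\ge1/(2r_j)$.

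For every $k$ with $r_k>0$ we have
$$
r_k'=\frac12\Big(r_k+\frac{d_k'}{r_k}\Big)-\frac{(r_k-r_k')^2}{2r_k}.
$$
The reassignment ensures that $\sum_k d_k'/r_k\le\Phi$. Summing over $k$ shows that $\Phi$ falls by at least $1/(8r_j^3)\ge1/(8(mR)^{3/2})$. Since $\Phi\le\sqrt{nmR}$, the bound follows. □

## 4 A Polynomial Algorithm

This section proves Theorem 2.3(a). For a set $P$ of instances not assigned to algorithm $k$, define the *price* and the *gain* of moving $P$ to $k$ by
$$
\pi_k(P)=\sqrt{d_k+\textstyle\sum_{i\in P}\tau_{ik}}-r_k,\qquad g_k(P)=\sum_{i\in P}T_i-2\pi_k(P).
$$
By (1), this move lowers $\Phi$ by at least $g_k(P)/2$. It is analogous to opening a facility in local search for facility location [9].

**Lemma 4.1.** *Given a set $L$ of instances and a rational $\theta>0$, one can in polynomial time either find $k$ and $P\subseteq L$ with $g_k(P)>\theta/2$, or certify that all such gains are at most $\theta$.*

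*Proof.* Since $2\sqrt d=\inf_{z>0}(z+d/z)$,
$$
g_k(P)=2r_k+\sup_{z>0}\Big[\sum_{i\in P}\Big(T_i-\frac{\tau_{ik}}z\Big)-z-\frac{d_k}z\Big].
$$
For fixed $z$, a best $P$ is a prefix of the eligible instances sorted by $\tau_{ik}/T_i$. These ratios can be compared exactly by squaring. Evaluate the gain of every prefix, for every $k$, to within $\theta/4$, and return a prefix whose estimate exceeds $3\theta/4$ if there is one. □

Put $\gamma=2+\epsilon/2$ and $K=3200\,m^2n/\epsilon^2$. Choose a rational $\theta_1\in[\Phi(W_0),2\Phi(W_0)]$, and let $\theta_{\ell+1}=\theta_\ell/K$. The algorithm works in phases and gradually *freezes* the instances. In phase $\ell$, an unfrozen instance is *light* whenever its current cost is at most $\theta_\ell$, and *heavy* otherwise. There are two kinds of moves.

- A *single move* sends a heavy instance $i$ to another algorithm $k$ with $T_i>2\gamma\,\pi_k(\{i\})$.
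- A *group move* is one returned by Lemma 4.1 for the set of light instances and $\theta=\theta_{\ell+1}$.

The test for a single move involves only three square roots and can be decided exactly. Figure 1 gives the algorithm.

> $W\leftarrow W_0$; $\ell\leftarrow1$
> **while** some instance is unfrozen **do**
>   perform single moves and group moves until neither is available
>   freeze every heavy instance
>   $\ell\leftarrow\ell+1$
> **end while**

Figure 1: The scaling algorithm.

Every move lowers $\Phi$. The next lemma shows that a phase cannot set off a large chain reaction.

**Lemma 4.2.** *At any moment of phase $\ell$, relative to the start of that phase, $\Phi$ has fallen by at most $6m^2n\theta_\ell/\epsilon$, and the vector $r$ has moved by at most $16m^2n\theta_\ell/\epsilon$ in the $\ell_1$ norm.*

*Proof.* Write $\theta=\theta_\ell$, and let $d_j$ and $T_i$ refer to the start of the phase. At that time every set of unfrozen instances has gain at most $\theta$. For $\ell=1$ this holds because $\sum_iT_i\le\theta_1$. For $\ell>1$ it is the stopping condition of the previous phase.

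Consider the instances whose present algorithm differs from their algorithm at the start. Let $a_j$ be the load that they add to $j$, and let $o_j$ be the load that they remove from $j$. Put
$$
H=\sum_j\big(\sqrt{d_j+a_j}-\sqrt{d_j}\big).
$$
Let $D$ be the fall in $\Phi$, and let $G$ be the total price of the single moves made so far in the phase. We prove three inequalities.

First, by (1),
$$
D+H=\sum_j\big(\sqrt{d_j+a_j}-\sqrt{d_j+a_j-o_j}\big)\le\sum_{j:\,o_j>0}\frac{o_j}{\sqrt{d_j}} .
$$
The last sum is the total initial cost of the displaced instances. Group them by their present algorithm and apply the bound on gains. The sum is then at most $2H+n\theta$, so $D\le H+n\theta$.

Second, a single move of price $\pi$ lowers the raw share of its source by at least $T/2>\gamma\pi$, where $T$ is the cost of the instance at that time. Hence $D\ge(\gamma-1)G$.

Third, let $e_j$ be the total runtime on $j$ of all instances that have been on $j$ at some time in the phase. Then $e_j$ is always at least the current load, and $e_j\ge d_j+a_j$. By concavity, a move into $j$ raises $\sqrt{e_j}$ by at most its price. A group move has positive gain and light members, so its price is at most $m\theta$. At most $mn$ moves change some $e_j$. Therefore $H\le G+m^2n\theta$.

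Together these give $(\gamma-2)G\le2m^2n\theta$. Thus $G$, $H$ and $D$ are at most 4, 5 and 6 times $m^2n\theta/\epsilon$, respectively. The net increases of the raw shares total at most $H$, so the net decreases total at most $H+D$. This proves the second claim. □

*Proof of Theorem 2.3(a).* Each move of phase $\ell$ lowers $\Phi$ by at least $\theta_{\ell+1}/4$. By Lemma 4.2, a phase has $O(m^4n^2/\epsilon^3)$ moves. Costs never fall below $1/\sqrt{mR}$, so all instances are frozen after $O(\log(2mR))$ phases. The running time is therefore polynomial.

Suppose that instance $i$ is frozen at the end of phase $\ell$, on algorithm $j$ and with cost $T>\theta_\ell$. At that time $\pi_k(\{i\})\ge T/(2\gamma)$ for all $k\ne j$. By Lemma 4.2, each raw share later changes by at most
$$
\xi=\frac{32m^2n\theta_\ell}{\epsilon K}\le\frac{\epsilon T}{100}.
$$
The price $\sqrt{r_k^2+\tau_{ik}}-r_k$ is 1-Lipschitz in $r_k$. The cost $\tau_{ij}/r_j$ is 1-Lipschitz in $r_j$, because $r_j^2\ge\tau_{ij}$ while $i$ stays on $j$. In the final classification, (1) and $2\gamma\le5$ therefore give
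$$
T_i\le T\Big(1+\frac\epsilon{100}\Big),\qquad
\frac{\tau_{ik}}{r_k}\ge2\pi_k(\{i\})\ge\frac T\gamma\Big(1-\frac\epsilon{20}\Big).
$$
The ratio of these two bounds is at most $2+\epsilon$. □

## 5 Complexity Analysis

This section proves Theorem 2.3(b). Membership in PLS is simple. If a classification is not $\gamma$-stable, move one violating instance to the better algorithm. By (1), $\Phi$ falls by at least $1/(8(mR)^{3/2})$. So $\Phi$, computed to polynomially many bits, serves as the local search objective.

### 5.1 Threshold Networks

The reduction passes through symmetric threshold networks [15] in which most units may rest at fractional values.

**Definition 5.1.** A *network* has a finite set of units, rational biases $b_u$, and rational weights $w_{uv}=w_{vu}\ge0$ with $w_{uu}=0$. Each unit is *analog* or *binary*, and no positive weight joins two binary units. A *state* gives each analog unit a value $x_u\in[0,1]$ and each binary unit a value $x_u\in\{0,1\}$. Put
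$$
h_u(x)=b_u-\sum_vw_{uv}x_v,\qquad D_u=\sum_vw_{uv}.
$$
The state is *$\zeta$-stable* if $x_u=1$ whenever $h_u(x)>\zeta D_u$, and $x_u=0$ whenever $h_u(x)<-\zeta D_u$.

**Proposition 5.2.** *For every rational $\zeta\in(0,1)$ there is $\gamma>1$ such that finding a $\zeta$-stable state reduces in polynomial time to finding a $\gamma$-stable classification, with at most two finite runtimes per instance.*

The proof is in Appendix A.1. It remains to prove hardness for networks with a constant $\zeta$.

### 5.2 Devices

A *device* is a fragment of a network. Its *inputs* are analog units outside it, and its *draw* on an input is the total weight that joins that input to the device. Some of its own analog units are *outputs*, each with a *capacity*. A surrounding network may add further weights only at the outputs, up to their capacities.

A claim about a device refers to every $\zeta$-stable state of every such surrounding network. Inputs are assumed to have Boolean values unless we say otherwise. Multiplying all weights and biases of a device by a positive number scales its draws and capacities and preserves its behavior.

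A *gate* of capacity $\kappa$ is a unit with bias $4\kappa$ and weights $8\kappa a_v$ to the units $v$ that it reads, where $a_v\ge0$ and $\sum_v a_v\le2$. Suppose that its further weights total at most $\kappa$ and that $\zeta<1/17$. Then
$$
\textstyle\sum_v a_vx_v\le\frac14\ \Rightarrow\ \text{the gate has value }1,\qquad
\sum_v a_vx_v\ge\frac34\ \Rightarrow\ \text{the gate has value }0. \tag{2}
$$
In particular, we have inverters and NOR gates. A binary gate followed by an analog inverter gives an output that is Boolean whatever the inputs are.

Give the $t$-th gate of a NOR circuit, in topological order, capacity $32^{-t}$. Later gates then use less than half of this capacity. So a circuit of size $S$ becomes a device with draws at most 1 and output capacities $2^{-O(S)}$.

Circuits pass information only from larger scales to smaller ones. The next device goes the other way. A *constraint system* consists of Boolean constraints on variables $(p,y)$, with positive rational weights that sum to 1. Let $\mathrm{viol}(p,y)$ be the weight of the violated constraints. The degree $\deg$ of a variable is the weight of the constraints that contain it.

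**Lemma 5.3 (latch).** *For every $q\ge1$ and rational $\sigma\in(0,1)$ there are $c_1,C_1>0$ with the following property. Let $\delta\in(0,1/2]$ be rational, and let $\zeta$ be small enough in terms of $q,\sigma,\delta$. Take a constraint system of arity at most $q$ and positive rationals $\mu_i\ge\deg(y_i)$ with $\sum_i\mu_i\le q+2$. One can construct in polynomial time a device with inputs $p,y^{\rm in}$ and outputs $y^{\rm out}$ such that:*

1. *The draws are at most $C_1\deg(p_i)$ on $p_i$ and $C_1\delta\mu_i$ on $y_i^{\rm in}$. The capacity of $y_i^{\rm out}$ is $c_1\mu_i$.*
2. *The outputs are Boolean whatever the inputs are.*
3. *If $\mathrm{viol}(p,y^{\rm in})\le\sigma/24$, then $\mathrm{viol}(p,y^{\rm out})\le\sigma$.*

The proof is in Appendix A.2. Since $c_1$ and $C_1$ do not depend on $\delta$, a latch can deliver much more than it draws. However, its output may be worse than its input, so latches cannot be chained directly. We need certificates that can be repaired between one latch and the next.

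Below, $\mathrm{dist}$ is relative Hamming distance, and $\Delta$ and $\alpha$ are the constants of Lemma 5.4. A *relation* is a circuit $\mathcal R(c,x)$, with $c\in\{0,1\}^k$, such that any two accepted pairs have first components that are equal or at distance at least $\Delta$. A *decoding task* consists of two circuits:

- a relation in which $x$ is a single bit determined by $c$;
- a circuit that outputs the accepted pair $(c,x)$ on every input within distance $\alpha$ of $c$.

Sizes count all wires, including inputs.

**Lemma 5.4 (certificates).** *There are constants $q$, $S_0$, $\sigma\in(0,1)$, $\Delta\le1/4$ and $0<\alpha<\Delta/2$ with the following property. Given $S\ge S_0$ and a relation of size at most $S$, one can construct a constraint system of arity at most $q$ on $(p,y)$, where $p\in\{0,1\}^k$ and $\deg(p_i)\le1/k$. The word $y$ consists of a table $\mathrm{tab}(y)$, a bit $\mathrm{out}(y)$, and further bits of positive degree. Certain words are called perfect. Each perfect word represents one accepted pair $(c,x)$ and has $\mathrm{out}(y)=x_1$. Moreover:*

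1. *Circuits of size $S^{O(1)}$ map each accepted pair to a perfect word that represents it, and each perfect word to its pair.*
2. *If $y$ is perfect, represents $(c,x)$, and $\mathrm{dist}(p,c)\le\alpha$, then $\mathrm{viol}(p,y)\le\sigma/24$.*
3. *If $\mathrm{viol}(p,y)\le\sigma$, then some perfect $y^*$, representing a pair $(c^*,x^*)$, satisfies*
$$
\mathrm{dist}(p,c^*)\le\Delta/2,\qquad \mathrm{out}(y)=\mathrm{out}(y^*),\qquad \mathrm{dist}(\mathrm{tab}(y),\mathrm{tab}(y^*))\le\alpha/8 .
$$
4. *For each position $i$ of $y$ there are disjoint cells of equal size that cover at least half of the table. Each cell has a decoding task of size at most $\sqrt S$ that accepts $(\mathrm{tab}(y^*)|_{\rm cell},\,y_i^*)$ for every perfect $y^*$.*

*All these objects can be constructed in time $S^{O(1)}$.*

The proof is in Appendix A.3.

### 5.3 Amplification

Repairing a certificate with an ordinary circuit would lose far more scale than a latch gains. We repair it with smaller amplifiers instead. The recursion resembles proof composition [1]. The essential point is that the constant $c_0$ below does not deteriorate with the depth of the recursion.

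**Lemma 5.5.** *There are constants $c_0,\zeta>0$ for which the following devices can be constructed in time polynomial in $S$ and, in (b), $M$.*

(a) *For each decoding task of size $S$, a **decoder** with input $p\in\{0,1\}^k$, draws at most $1/k$, and one output of capacity $c_0$. If $(c,x)$ is accepted and $\mathrm{dist}(p,c)\le\alpha$, the output is $x$.*

(b) *For each relation $\mathcal R$ of size $S$ and each integer $M\ge1$, an **amplifier** with inputs $p$ and $(c,x)$ and output $x'$. Its draws are at most 1 on the bits of $p$ and at most $2^{-M}$ on the bits of $(c,x)$. Its capacities are at least $2^{-S^{O(1)}}$, independently of $M$. The output is Boolean whatever the inputs are. If $p=c$ and $\mathcal R$ accepts $(c,x)$, then $\mathcal R$ accepts $(c,x')$.*

*Proof.* We fix the constants in the following order. Take $q,S_0,\sigma$ from Lemma 5.4, and then $c_1,C_1$ from Lemma 5.3. Choose $c_0\le c_1/(4C_1)$ so small that scaled ordinary circuits give (a) for all $S\le S_0$. Put
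$$
c_2=\frac{c_1}{128(q+2)},\qquad \delta=\min\Big\{\frac12,\frac{c_0c_2}{2C_1}\Big\}.
$$
Finally, choose $\zeta<1/17$ small enough for Lemma 5.3. Now let $S>S_0$, assume (a) for smaller sizes, and apply Lemma 5.4 to the given relation.

*One stage.* Let $\mu_i$ be $\deg(y_i)$, increased by $1/|\mathrm{tab}|$ for table bits and by 1 for the bit $\mathrm{out}$. Then $\sum_i\mu_i\le q+2$. A *stage* is the latch for these data followed by a repair layer, which we now describe.

Suppose that position $i$ has $J_i$ cells. Attach to each of these cells of $y^{\rm out}$ its decoder, scaled by
$$
\frac{c_1\mu_i}{2(q+2)J_i}.
$$
The cells for $i$ are disjoint and cover at least half of the table. So the total draw on a table bit, over all $i$, is at most $c_1/|\mathrm{tab}|$, which is within its capacity.

Let a binary gate of capacity $8c_0c_2\mu_i$ read these $J_i$ decoders with coefficients $1/J_i$. This uses exactly their capacities. Follow it by an analog inverter of capacity $c_0c_2\mu_i$, which is output $i$ of the stage.

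Suppose that the stage receives a perfect word representing $(c,x)$, with $\mathrm{dist}(p,c)\le\alpha$. Then $\mathrm{viol}(p,y^{\rm out})\le\sigma$, and Lemma 5.4(3) supplies a perfect word $y^*$. Since $\mathrm{dist}(c,c^*)\le\alpha+\Delta/2<\Delta$, we have $c^*=c$. For each $i$, at most a quarter of the cells are at distance greater than $\alpha$ from their counterparts in $y^*$. All the other decoders output $y_i^*$, so by (2) the stage does too. Thus the stage outputs a perfect word that represents an accepted pair $(c,x^*)$, and the bit $\mathrm{out}$ of its latch equals $x_1^*$.

*The ladder.* Since $2C_1\delta\le c_0c_2$, a stage can feed a copy of itself at twice its scale. Chain $L$ stages in this way, all reading the same $p$, with the last at scale $1/(4C_1)$. The total draw on $p_i$ is at most $1/(2k)$. The draw on each bit of the first input word is at most $(q+2)2^{-L}$. The conclusion of the previous paragraph passes from stage to stage.

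*Part (a).* Compose the decoding circuit of the task with the circuit that produces a perfect word. Scale the result by $1/(2k)$, let it read $p$, and let it feed the ladder. Some $L=S^{O(1)}$ respects its capacities. As the output, take the bit $\mathrm{out}$ of the last *latch*. No repair layer reads this bit, and its capacity is at least $c_1/(4C_1)\ge c_0$. This closes the induction.

The number of units satisfies $N(S)\le S^{b}N(\sqrt S)$ for a constant $b$, so $N(S)=O(S^{2b})$. Bit lengths add along the recursion and remain polynomial.

*Part (b).* We may increase $S$ beyond $S_0$. Feed the ladder with the circuit that maps $(c,x)$ to a perfect word, scaled by $2^{-M}$, and take $L=M+S^{O(1)}$. Extract $x'$ from the output of the last stage with a suitably scaled circuit. That stage always has Boolean outputs, and its scale does not depend on $M$. □

### 5.4 The Reduction

*Proof of Theorem 2.3(b).* We reduce from the generic PLS-complete problem [16]. We are given circuits
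$$
\mathrm{val}:\{0,1\}^l\to\{0,\dots,2^B-1\},\qquad \mathrm{next}:\{0,1\}^l\to\{0,1\}^l,
$$
and we must find $x$ with $\mathrm{val}(\mathrm{next}(x))\le\mathrm{val}(x)$.

Fix an explicit binary code $\mathrm{Enc}$ of relative distance at least $1/4$, such as a Reed-Solomon code concatenated with a Hadamard code. Let $\mathcal R$ accept $(c,(t,x))$ if $c=\mathrm{Enc}(t)$ and $\mathrm{val}(x)\ge t$.

The network has $B$ amplifiers $A_1,\dots,A_B$ for $\mathcal R$. Let $x^{(k)}$ be the solution in the output of $A_k$. These solutions define a binary search, starting from $v_0=0$:
$$
t_k=v_{k-1}+2^{B-k},\qquad
v_k=\begin{cases}t_k&\text{if }\mathrm{val}(x^{(k)})\ge t_k,\\ v_{k-1}&\text{otherwise.}\end{cases}
$$
A circuit $P_k$ reads $x^{(1)},\dots,x^{(k-1)}$ and supplies $p=\mathrm{Enc}(t_k)$ to $A_k$. A final circuit $Q$ reads all the $x^{(k)}$ and selects one of largest value, $x^*$. It computes $x^+=\mathrm{next}(x^*)$ and supplies $(\mathrm{Enc}(t_k),(t_k,x^+))$ as the second input of each $A_k$.

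Scale the devices in the order $P_1,A_1,\dots,P_B,A_B,Q$, so that each uses at most a fraction $1/(B+1)$ of the capacity of every earlier output that it reads. These scales do not depend on $M$. Then choose $M$ so large that the amplifiers respect the capacities of $Q$. A polynomial $M$ suffices.

Consider a $\zeta$-stable state. The amplifier outputs are Boolean, so all the circuits compute correctly. We claim that
$$
\mathrm{val}(x^+)<v_k+2^{B-k}\qquad(k=0,\dots,B).
$$
This is clear for $k=0$. If $\mathrm{val}(x^{(k)})\ge t_k$, the claim for $k$ is the same as the claim for $k-1$. Otherwise the output of $A_k$ is not accepted, so by Lemma 5.5(b) neither is its input. Then $\mathrm{val}(x^+)<t_k=v_k+2^{B-k}$.

For $k=B$ we obtain $\mathrm{val}(x^+)\le v_B\le\mathrm{val}(x^*)$, so $x^*$ is a solution. Proposition 5.2 now supplies $\gamma_0$. Hardness for smaller $\gamma$ follows because a $\gamma$-stable classification is then also $\gamma_0$-stable. □

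**Corollary 5.6.** *Let $\lambda=\gamma_0^{2/3}$. Finding a fixed point of CMA remains PLS-hard if every finite runtime is first multiplied by its own arbitrary rational factor in $[1,\lambda]$. In particular, fix any efficiently samplable noise of this kind. No algorithm finds a fixed point in expected polynomial time for every unperturbed input, unless all PLS problems have expected polynomial-time algorithms.*

*Proof.* Each raw share grows by a factor in $[1,\sqrt\lambda]$. A classification that is 1-stable after the perturbation is therefore $\lambda^{3/2}$-stable before it. □

If all runtimes are finite, assigning every instance to the same algorithm is trivially stable. Hardness returns as soon as the output must be no worse than the starting point, as the output of CMA is.

**Corollary 5.7.** *Given finite runtimes and a classification $W_0$, it is PLS-hard to find a $\gamma_0$-stable $W$ with $\Phi(W)\le\Phi(W_0)$.*

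*Proof.* Take any classification $W_0$ of a hard input, and replace $\infty$ by a number greater than $nmR\ge\Phi(W_0)^2$. A classification with $\Phi(W)\le\Phi(W_0)$ uses none of the new entries. If it is $\gamma_0$-stable, it is therefore also $\gamma_0$-stable for the original input. □

## 6 Conclusions

Unless all of PLS is solvable in polynomial time, the stability factor that can be guaranteed efficiently for static portfolios has a threshold in the interval $(1,2]$. We have not located this threshold, and the constant $\gamma_0$ from our proof is very close to 1. The hardness depends on instances of widely different difficulty. Proposition 3.1 shows that it disappears when runtimes are measured with a fixed resolution and a polynomial cutoff.

Finding the exact threshold is the main open question. It would also be useful to know which anytime performance profiles allow an analogue of the scaling algorithm.

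## References

[1] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1), 1998.

[2] D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *Journal of the ACM*, 58(5), 2011.

[3] L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. In *STOC*, 1991.

[4] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2), 2008.

[5] V. Bilò, M. Flammini, G. Monaco, and L. Moscardelli. Computing approximate Nash equilibria in network congestion games with polynomially decreasing cost functions. *Distributed Computing*, 34, 2021.

[6] M. Bougeret, P.-F. Dutot, A. Goldman, Y. Ngoko, and D. Trystram. Approximating the discrete resource sharing scheduling problem. *International Journal of Foundations of Computer Science*, 22(3), 2011.

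[7] I. Caragiannis, A. Fanelli, N. Gravin, and A. Skopalik. Efficient computation of approximate pure Nash equilibria in congestion games. In *FOCS*, 2011. arXiv:1104.2690.

[8] I. Caragiannis and Z. Jiang. Computing better approximate pure Nash equilibria in cut games via semidefinite programming. In *STOC*, 2023. arXiv:2211.04117.

[9] M. Charikar and S. Guha. Improved combinatorial algorithms for facility location problems. *SIAM Journal on Computing*, 34(4), 2005.

[10] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[11] K. Friedl and M. Sudan. Some improvements to total degree tests. In *Israel Symposium on Theory of Computing and Systems*, 1995. arXiv:1307.3975.

[12] C. Gomes and B. Selman. Algorithm portfolios. *Artificial Intelligence*, 126(1–2), 2001.

[13] V. Guruswami, Karthik C. S., P. Manurangsi, X. Ren, and K. Wu. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140.

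[14] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 41(3), 2005.

[15] J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences*, 79(8), 1982.

[16] D. Johnson, C. Papadimitriou, and M. Yannakakis. How easy is local search? *Journal of Computer and System Sciences*, 37(1), 1988.

[17] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. arXiv:2312.14916.

[18] M. Petrik and S. Zilberstein. Learning parallel portfolios of algorithms. *Annals of Mathematics and Artificial Intelligence*, 48(1–2), 2006.

[19] T. Roughgarden and J. Wang. The complexity of the k-means method. In *ESA*, 2016.

[20] T. Sayag, S. Fine, and Y. Mansour. Combining multiple heuristics. In *STACS*, 2006.

[21] A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1), 1991.

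[22] A. Skopalik and B. Vöcking. Inapproximability of pure Nash equilibria. In *STOC*, 2008.

[23] M. Streeter, D. Golovin, and S. Smith. Combining multiple heuristics online. In *AAAI*, 2007.

[24] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45(4), 2011.

## Appendix A. Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Proposition 5.2

**Step 1: From runtimes to levels.** A *level system* has vertices $v$ with masses $E_v>0$ and offsets $\beta_v$. It also has items $e$, each with a size $c_e>0$, an ordered pair of ends $(a,b)$, and a threshold $\theta_e$. Giving each item to one of its ends defines the levels
$$
z_v=\beta_v+\frac1{E_v}\sum_{e\text{ given to }v}c_e .
$$
The allocation is *$\eta$-consistent* if $z_a-z_b\ge\theta_e-\eta$ for each item given to $a$, and $z_a-z_b\le\theta_e+\eta$ for each item given to $b$. We assume that $|\beta_v|,|\theta_e|\le6$, and that the items with an end at $v$ have total size at most $6E_v$.

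Create one algorithm for each vertex $v$, together with an instance that only $v$ solves, in time $E_v^2$. For each item $e$, create an instance with the two finite runtimes
$$
\tau_{ea}=\kappa c_eE_a\Big(1+\frac\kappa2(\theta_e-\beta_a+\beta_b)\Big),\qquad \tau_{eb}=\kappa c_eE_b,
$$
where $\kappa>0$ is a small rational constant. In every classification,
$$
r_v=E_v\Big(1+\frac\kappa2(z_v-\beta_v)+O(\kappa^2)\Big),
\qquad
\frac{\tau_{ea}/r_a}{\tau_{eb}/r_b}=1+\frac\kappa2(\theta_e-z_a+z_b)+O(\kappa^2),
$$
with absolute implied constants. If $\kappa$ is a sufficiently small multiple of $\eta$, every $(1+\kappa^2)$-stable classification is therefore $\eta$-consistent.

**Step 2: From levels to equations.** Suppose that we are given numbers $K_u,G_u,B_u$ for the units and a symmetric matrix $g_{uv}\ge0$, whose diagonal may be nonzero, such that
$$
0<G_u\le K_u,\qquad |B_u|\le K_u,\qquad \sum_vg_{uv}\le K_u/10. \tag{3}
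$$
We construct a level system in which every $\eta$-consistent allocation has $|z_u|\le3$ and
$$
K_uz_u=B_u+G_ux_u-\sum_vg_{uv}z_v+O(\eta)K_u. \tag{4}
$$
For analog $u$, the value $x_u$ is the point of $[0,1]$ nearest to $z_u$. For binary $u$, it lies in $\{0,1\}$, equals 1 if $z_u>2\eta$, and equals 0 if $z_u<-2\eta$.

Let $1/\eta$ be an integer. Use one vertex for each unit, with
$$
E_u=K_u+\sum_vg_{uv},\qquad E_u\beta_u=B_u-6\sum_{v\ne u}g_{uv}.
$$
Add a ground vertex with offset 0 and a mass so large that its level always lies in $[0,\eta]$. The items are as follows.

- Each pair $u\ne v$ with $g_{uv}>0$ has $12/\eta$ items of size $g_{uv}\eta$, with thresholds evenly spaced in $[-6,6]$.
- Each analog $u$ has $1/\eta$ items with ends $(u,\text{ground})$, size $G_u\eta$, and thresholds evenly spaced in $[0,1]$.
- Each binary $u$ has one item with ends $(u,\text{ground})$, size $G_u$, and threshold 0. We set $x_u=1$ exactly when $u$ receives it.

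The bounds assumed in Step 1 hold. Every allocation has $|z_u|\le(|B_u|+G_u+6\sum_vg_{uv})/E_u\le3$, so all level differences lie in $[-6,6]$. In a consistent allocation, $u$ therefore receives total size $g_{uv}(6+z_u-z_v+O(\eta))$ from the items that it shares with $v$. From its ground items it receives $G_u(x_u+O(\eta))$. Substituting these amounts into the definition of $z_u$ gives (4).

**Step 3: From equations to the network.** Units with $D_u=0$ can be set separately. We may also assume that $|b_u|\le2D_u$, because truncating a larger bias does not change the stable states. For each binary unit $\lambda$, put
$$
K_\lambda=\frac{100D_\lambda}\zeta,\qquad G_\lambda=10D_\lambda,\qquad B_\lambda=\frac{10b_\lambda}\zeta-5D_\lambda,\qquad g_{\lambda u}=\frac{10w_{\lambda u}}\zeta .
$$
For analog $u$ and $v$, possibly equal, put $K_u=G_u=120D_u/\zeta$ and
$$
g_{uv}=w_{uv}+\sum_\lambda\frac{w_{\lambda u}w_{\lambda v}}{\zeta D_\lambda},\qquad
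B_u=b_u+\sum_\lambda w_{\lambda u}\Big(\frac{b_\lambda}{\zeta D_\lambda}-\frac12\Big),
$$
where $\lambda$ ranges over the binary units. For analog $u$ we have $\sum_vg_{uv}\le12D_u/\zeta$ and $|B_u|\le5D_u/\zeta$, so (3) holds. For binary units (3) is immediate.

At a binary unit, (4) reads
$$
10z_\lambda=\frac{b_\lambda-\sum_vw_{\lambda v}z_v}{D_\lambda}+\zeta\Big(x_\lambda-\frac12\Big)+O(\eta). \tag{5}
$$
Substitute (5) into (4) at an analog unit. The extra terms in $g_{uv}$ and $B_u$ cancel, leaving
$$
\frac{120D_u}\zeta(z_u-x_u)=b_u-\sum_{v\text{ analog}}w_{uv}z_v-\sum_\lambda w_{u\lambda}x_\lambda+O(\eta/\zeta)D_u. \tag{6}
$$
Take $\eta$ to be a sufficiently small multiple of $\zeta^2$. The right side of (6) has absolute value at most $6D_u$, so $|z_u-x_u|\le\zeta/20$ for every analog unit. That right side therefore differs from $h_u(x)$ by less than $\zeta D_u/2$. If $h_u(x)>\zeta D_u$, then $z_u>x_u$, which forces $x_u=1$. Symmetrically, $h_u(x)<-\zeta D_u$ forces $x_u=0$.

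All neighbors of a binary unit are analog. So if $h_\lambda(x)>\zeta D_\lambda$, then (5) gives
$$
10z_\lambda\ge\zeta-\zeta/20-\zeta/2-O(\eta)>20\eta,
$$
and $x_\lambda=1$. The other sign is symmetric. Hence $x$ is $\zeta$-stable. □

### A.2 Proof of Lemma 5.3

Put $\theta=\sigma/12$ and $L=2^{q+2}$. By adding inverters, which multiplies the draws by a constant, we may use the complements of the inputs.

**Construction.** We create groups of analog units called *options*. A constraint of weight $\omega$ has a group of weight $\omega$, with one option for each satisfying assignment of its variables. A variable $y_i$ has a group of weight $\mu_i$, with options $(i,0)$ and $(i,1)$. There is also one binary unit, the *switch*, with bias $1+\sum_i\mu_i-\theta$.

An option in a group of weight $\omega$ has bias $(1+\delta)\omega$ and the following weights:

- $\omega$ to the switch;
- $L\omega$ to every other option of its group;
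- $2\delta\omega$ to the indicator of $y_i^{\rm in}\ne\beta$, whenever the option sets $y_i=\beta$;
- $L\omega$ to the indicator of $p_i\ne\beta$, whenever the option sets $p_i=\beta$.

In addition, a constraint option that sets $y_i=\beta$ has weight $L\omega$ to the option $(i,1-\beta)$.

For each $i$, an analog gate called the *reader* reads the switch and the option $(i,0)$, both with coefficient 1. Its capacity is $\theta\mu_i/(8(q+2))$, so the readers have total weight at most $\theta$ to the switch. The reader is followed by a binary inverter and then by an analog inverter, which is $y_i^{\rm out}$. Each inverter divides the capacity by 8. Claims 1 and 2 follow, with $c_1=\theta/(512(q+2))$ and with $C_1$ depending only on $q$.

Since $\mu_i\ge\deg(y_i)$, every option has $D_u=O_q(\omega)$. The switch has $D_u=O_q(1)$. Choose $\zeta<1/17$ so that $\zeta D_u<\delta\omega$ for the options and $\zeta D_u<\theta/2$ for the switch. Define the *deficit*
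$$
Z=\sum_{\text{groups}}\omega\cdot\big(1-\text{sum of the values in the group}\big).
$$
The field $h$ of the switch lies between $Z-2\theta$ and $Z-\theta$.

**The switch has value 0.** Assume that $\mathrm{viol}(p,y^{\rm in})\le\theta/2$, and suppose that the switch has value 1. Then all readers are 0. An option that disagrees with $(p,y^{\rm in})$ has field at most $-\delta\omega$, so it is 0. An agreeing option then has no positive neighbor except the switch. Its field is $\delta\omega$, so it is 1. Hence $Z=\mathrm{viol}(p,y^{\rm in})\le\theta/2$, which forces the switch to 0. This is a contradiction.

**The output is good.** Since the switch is 0, its field is less than $\theta/2$, so $Z\le3\theta$.

An option with positive value has field at least $-\delta\omega$, so the weighted sum of its neighbors is at most $2\omega$. It therefore agrees with $p$, and every other option in its group has value at most $2/L$. If it is a constraint option, every variable option that contradicts it also has value at most $2/L\le1/4$.

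It follows that a group with two positive options has sum at most $2^q\cdot2/L=1/2$. In particular, every group has sum at most 1. Call a group *full* if its sum exceeds $3/4$. A full group has exactly one positive option. The groups that are not full have total weight at most $4Z\le\sigma$.

If the group of $y_i$ is full, with positive option $(i,\beta)$, then $y_i^{\rm out}=\beta$ by (2). So $(p,y^{\rm out})$ satisfies every constraint whose own group and variable groups are all full. Since $\mu_i\ge\deg(y_i)$, the remaining constraints have weight at most $\sigma$. □

### A.3 Proof of Lemma 5.4

We use two published results.

**Assignment testers** ([10, Corollary 9.3]; see also [13, Section 2.4] for the efficient prover). *There are constants $q$ and $\rho\in(0,1]$ with the following property. Any circuit can be transformed in polynomial time into a list of Boolean constraints of arity at most $q$, on its inputs and additional proof bits. For an accepted input, proof bits that satisfy all constraints can be computed in polynomial time. For any input and any proof bits, the fraction of violated constraints is at least $\rho$ times the relative distance from the input to the accepted set.*

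**The line test** ([11, Theorem 7]). *There is a constant $C$ with the following property. Let $F$ be a finite field with $|F|\ge Cd$, let $f:F^N\to F$, and let $P_{a,v}$, for $a,v\in F^N$, be univariate polynomials of degree at most $d$. If $\Pr_{a,v,\xi}[P_{a,v}(\xi)\ne f(a+\xi v)]=\delta\le1/10$, then $f$ is within distance $2\delta$ of a polynomial of total degree at most $d$.*

The arithmetization below is standard [3, 4].

**Step 1: Polynomials.** Let $t\ge2$ be a constant, which is fixed in Step 4. Put
$$
h=\lceil S^{1/t}\rceil,\qquad d=6th,\qquad \nu=1+24t,\qquad \Delta=\frac1{4\nu},\qquad \alpha=\frac{\rho\Delta}{768\nu}.
$$
Let $F$ be the smallest field of characteristic 2 with $|F|\ge\max(C,8)\,d$. Fix $H\subseteq F$ of size $h$, and let $Z(\xi)=\prod_{a\in H}(\xi-a)$.

Identify the wires of the relation with points of $H^t$, and express an accepting computation by clauses with three literals, allowing repetitions. For $\beta\in\{0,1\}^3$, let $\varphi_\beta$ be the polynomial in $w=(w^1,w^2,w^3)\in F^{3t}$ of individual degree less than $h$ whose values on $H^{3t}$ indicate the presence of the clause

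"wire $w^1$ is $\beta_1$, or wire $w^2$ is $\beta_2$, or wire $w^3$ is $\beta_3$."

Consider tuples $f$ of $\nu$ polynomials $f_0$ and $f_{\beta,i}$ on $F^{3t}$, each of total degree at most $d$. Call $f$ *valid* if, for all $\beta$, all $w\in F^{3t}$ and all $v\in F^{2t}$,
$$
\varphi_\beta(w)\prod_{j=1}^3\big(f_0(w^j,v)-\beta_j\big)=\sum_{i=1}^{3t}Z(w_i)f_{\beta,i}(w). \tag{7}
$$
For valid $f$, give wire $a$ the value 1 if $f_0(a,0)=1$, and the value 0 otherwise. Setting $v=0$ and $w\in H^{3t}$ in (7) shows that every clause holds. So $f$ represents an accepted pair.

Conversely, given an accepted pair, let $f_0$ interpolate its wire values, using only the first $t$ coordinates. The left side of (7) then has degree at most $d$ and vanishes on $H^{3t}$. Successive division by the polynomials $Z(w_i)$ yields the $f_{\beta,i}$ in polynomial time.

**Step 2: Constraints.** Encode each field element by its Hadamard codeword, which has length $|F|$ and relative distance $1/2$. The table has $\nu$ such blocks for each point of $F^{3t}$. There are four families of tests.

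- *Line tests.* For $a,v\in F^{3t}$, read the table at the points $a+\xi v$ with $\xi\in F$. Accept if the blocks encode $\nu$ polynomials in $\xi$ of degree at most $d$.
- *Identity tests.* For $w$ and $v$ as in (7), read the table at $w$ and at the three points $(w^j,v)$. Accept if all blocks are codewords and their values satisfy (7) for every $\beta$.
- *Output tests.* Let $a\in H^t$ be the wire of $x_1$. For $v\in F^{3t}$, read the table at the points $(a,0)+\xi v$ with $\xi\ne0$, and append equally many copies of the bit $\mathrm{out}$. Accept if the blocks encode $\nu$ polynomials of degree at most $d$, and every appended bit indicates whether the first polynomial equals 1 at $\xi=0$.
- *Input tests.* For each $i\le k$, do the same with the wire of $c_i$ and the bit $p_i$.

Apply the assignment tester to every test, with separate proof bits. Repeated occurrences of a variable are treated as separate inputs and then identified. Discard unused proof bits.

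Let $\sigma$ be a sufficiently small constant, depending on $t$ and $\rho$. Give the input tests total weight $\omega=\sigma/(24\alpha)\le1/4$, and give each other family weight $(1-\omega)/3\ge1/4$. Spread the weight evenly over the tests of a family, and then over the constraints of a test. Then $\deg(p_i)\le1/k$.

The perfect word of a valid $f$ consists of its encoded table, the bit $x_1$, and the proofs that the prover computes when $p=c$. Claim 1 follows from Step 1. A perfect word can violate only input tests with $p_i\ne c_i$. Their weight is at most $\omega\alpha=\sigma/24$, which proves claim 2.

**Step 3: Soundness.** Suppose that $\mathrm{viol}(p,y)\le\sigma$. Implied constants below depend only on $t$ and $\rho$. In each of the first two families, the mean distance of a test's input from its accepted set is at most $4\sigma/\rho$.

Decode each block to a nearest field element, obtaining a tuple $\hat f$ of functions. A block is at distance at least $1/4$ from the codeword of every other element. Take a nearest accepted word for each line test. Its polynomials disagree with $\hat f$ on an $O(\sigma)$ fraction of the points on average. These accepted words also show that the table is $O(\sigma)$-close to the encoding of $\hat f$. Apply the line test theorem to each of the $\nu$ coordinates. We obtain a tuple $f$ of polynomials of degree at most $d$ whose encoding is $O(\sigma)$-close to the table. For small $\sigma$, this distance is at most $\alpha/8$.

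Each point read by an identity test is uniformly distributed. Wherever $f$ fails (7), its encoding at the four points is at distance at least $1/(8\nu)$ from the accepted set. So $f$ fails (7) on an $O(\sigma)$ fraction of the pairs $(w,v)$, which is less than one half. Both sides of (7) have degree at most $4d\le|F|/2$. By the Schwartz-Zippel lemma, $f$ is valid. Let $y^*$ be its perfect word, representing $(c^*,x^*)$.

Now consider the output tests, or the input tests for one index $i$, and suppose that the appended bit differs from the wire value given by $f$. If the table were that of $y^*$, each test input would be at distance at least $1/(8\nu)$ from the accepted set, since either the bit or a polynomial would have to change. Every point read is uniform, and $\alpha/8\le1/(16\nu)$. So with the actual table, the mean distance is still at least $1/(16\nu)$. At least a fraction $\rho/(16\nu)$ of the weight of these tests is then violated.

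For $\sigma<\rho/(64\nu)$, this forces $\mathrm{out}(y)=x_1^*$. It also gives
$$
\mathrm{dist}(p,c^*)\le\frac{16\nu\sigma}{\rho\,\omega}=\frac{384\nu\alpha}\rho=\frac\Delta2,
$$
which completes claim 3.

**Step 4: Cells.** Each bit of a perfect word is determined by the values of $f$ on one line or at four points. Choose a three-dimensional affine subspace $A$ that contains them. As $B$ ranges over the four-dimensional affine subspaces containing $A$, the sets $B\setminus A$ partition $F^{3t}\setminus A$. The table bits over these sets are the cells.

The task of a cell accepts a word and a bit if two conditions hold. The word must encode, on $B\setminus A$, a tuple of $\nu$ polynomials on $B$ of degree at most $d$. The bit must be the one computed from their restriction to $A$. Distinct polynomials of this degree differ on at least half of $B\setminus A$. So the word determines the bit, and distinct accepted words are at distance at least $1/(4\nu)=\Delta$.

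A word within distance $\alpha$ of an accepted one is decoded as follows. Decode each block, and fill in $A$ arbitrarily. Each polynomial is then wrong on at most a fraction $4\nu\alpha+1/|F|\le1/20$ of $B$. For every point, more than half of the lines of $B$ through it have at most a fifth of their other points wrong. Berlekamp-Welch decoding along each line, followed by a majority vote, recovers the value at that point.

All these computations concern only $\nu$ polynomials in four variables and at most one test with its prover. The values $\varphi_\beta(w)$ and $Z(w_i)$ that a test needs are hard-wired. So the task has size at most $(\nu|F|)^e$ for an integer $e\ge1$ that does not depend on $t$. Set $t=4e$. Since $|F|=O(S^{1/t})$, the size is $O(S^{1/4})$, which is at most $\sqrt S$ once $S$ exceeds a constant $S_0$. This proves claim 4.

Finally, the numbers of tests and cells are $S^{O(1)}|F|^{O(t)}=S^{O(1)}$, so the whole construction takes polynomial time. □
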